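# Change Detection in Multivariate Datastreams: The Covariance Spectrum Determines the Detectability Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian datastream in $\mathbb R^d$ that undergoes an unknown rotation and translation, and we ask how many samples the best possible detector needs to notice it. Alippi, Boracchi, Carrera and Roveri showed that, at a fixed symmetric Kullback–Leibler divergence $\kappa$, the signal-to-noise ratio of the log-likelihood is $O(1/d)$. They left open how much of this *detectability loss* other detectors can avoid.

We answer this question up to absolute constants, for every covariance matrix and every $\kappa\le 1$. A lower bound for all detectors and a matching test give the required number of samples as an explicit function of the eigenvalues. At $\kappa=1$ it takes every order between $\sqrt d$ and $d$. The same function gives the optimal sequential detection delay. For $\kappa\ge1$ we construct datastreams on which every detector needs order $d/\log^2(1+\kappa)$ samples, and we show that the log-likelihood attains this worst-case rate.

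## 1 Introduction

Change detection is the task of deciding, as data arrive, whether their distribution is still the one seen in stationary conditions. The post-change distribution is rarely known, so in $\mathbb R^d$ a detector has to pay for watching many directions at once.

Alippi et al. [1] quantified this price for detectors that monitor the log-likelihood $\mathcal L$ of the data. They model a change as a roto-translation and measure its magnitude $\kappa$ by the symmetric Kullback–Leibler divergence; the benchmark generator of [2] rests on the same model. For Gaussian data they bound the signal-to-noise ratio of $\mathcal L$ by $2\kappa^2/d$. Hence the average of $\mathcal L$ needs at least order $d/\kappa^2$ samples to move by one standard deviation. They name the study of other detectors as further work.

Minimax theory covers two neighbouring problems. If only the mean can change, order $\sqrt d/\kappa$ samples are necessary and sufficient [3,4]; see [5] for change points. If the covariance can change arbitrarily, the rate of Cai and Ma [6] amounts to $d/\kappa$ samples for $\kappa\le1$. Finer results are known for spiked [7] and dense [8] alternatives and for covariance change points [9], and tests for eigenspaces are developed in [10]. However, a rotation preserves the eigenvalues of the covariance, and the unrestricted covariance lower bounds do not respect this constraint. For roto-translations, these results only place the answer between $\sqrt d/\kappa$ and $d/\kappa$.

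Two works are close to ours in spirit. Wei and Wainwright [11] show that the difficulty of testing a mean in an ellipse depends on the local geometry at the null. Hansen, Ploberger and Tong [8] observe that a second-order term in a path of covariance alternatives can make the trace informative alongside the Frobenius statistic. An effect of this kind drives our result.

In Section 3 we close the gap. Divide the eigenvalues of the covariance by their median, subtract one, and order the resulting numbers so that $|a_1|\ge\dots\ge|a_d|$. We prove that, for $\kappa\le1$ and a significance level $e^{-u}\in[e^{-3d},0.05]$, the best detector needs, up to absolute constants,

$$
N(\kappa,u)=\min_{0\le k\le d}\left\{\frac{\sqrt{u\,(k+1)\,d}}{\kappa}+\frac{u}{\kappa^2}\sum_{i>k}a_i^2\right\}\tag{1}
$$

samples. No assumption is made on eigenvalue gaps or on the condition number. In Section 4 we turn to $\kappa\ge1$ and show that the worst case over all covariances is $1+d/\log^2(1+\kappa)$. In particular, detectability loss can persist, for every detector, when the magnitude grows as fast as $e^{o(\sqrt d)}$.

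## 2 Monitoring the Datastream

### 2.1 The Change Model

We adopt the model of [1]. The vectors $\mathbf x(t)\in\mathbb R^d$ are independent. Their density is $\phi_0=\mathcal N(\mu_0,\Sigma_0)$ before an unknown time $\tau$, and

$$
\phi_1(\mathbf x)=\phi_0(Q\mathbf x+\mathbf v),\qquad Q\in O(d),\ \mathbf v\in\mathbb R^d,
$$

from $\tau$ onwards. Thus $\phi_1$ ranges over the Gaussians that have an arbitrary mean and a covariance with the same eigenvalues as $\Sigma_0$.

Shifting, rotating and rescaling the coordinates preserves this family. We may therefore assume that $\mu_0=0$ and $\Sigma_0=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and that $1$ is a median: at most $d/2$ eigenvalues lie strictly on either side of it. Then $a_i=\lambda_i-1$. The whitened vector $\mathbf z=\Lambda^{-1/2}\mathbf x$ is $\mathcal N(0,I)$ before the change and $\mathcal N(\mathbf m,B)$ after it, where $\mathbf m$ is arbitrary and

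$$
B=I+\Delta=\Lambda^{-1/2}Q\Lambda Q'\Lambda^{-1/2}\quad\text{for some }Q\in O(d).\tag{2}
$$

Here $'$ denotes transposition. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letter $C$ denotes an absolute constant that may vary from line to line, and $\asymp$ means equality up to absolute constant factors.

### 2.2 The Considered Change-Detection Approaches

We allow every test, possibly randomized, on a window of $n$ samples. The test knows $\phi_0$ but not $\phi_1$. It has *level* $\alpha$ if it rejects with probability at most $\alpha$ on a window drawn from $\phi_0$. Its *power* is its rejection probability on a window drawn from $\phi_1$. Such a test can simulate any amount of stationary data, so our lower bounds also cover methods that use a training set or a past window.

We also allow every sequential detector, that is, every stopping time $\hat\tau$. Its *average run length* is $\mathbb E\hat\tau$ when no change occurs. Its *delay* at magnitude $\kappa$ is the supremum of $\mathbb E[\hat\tau-\tau+1\mid\hat\tau\ge\tau]$ over all $\tau$ and all changes of magnitude at least $\kappa$.

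## 3 Theoretical Analysis

We first relate the magnitude of a change to $\mathbf m$ and $\Delta$. We then prove a lower bound for all tests and construct a test that matches it. Throughout this section

$$
0<\kappa\le1,\qquad e^{-3d}\le\alpha\le0.05,\qquad u=\log(1/\alpha).\tag{3}
$$

We use the following known facts.

**(F1)** *Second-moment method* [3]. Given a prior on $\phi_1$, let $M$ be the second moment, under $\phi_0$, of the prior average of the likelihood ratio of $n$ samples. By Cauchy–Schwarz, the average power of a level-$\alpha$ test is at most $\sqrt{\alpha M}$. Let a tilde mark an independent draw from the prior. Gaussian integration gives $M=\mathbb E\,e^{n\mathbf m'\tilde{\mathbf m}}$ if $\Delta=0$, and $M=\mathbb E\det(I-\Delta\tilde\Delta)^{-n/2}$ if $\mathbf m=0$ and $\|\Delta\|<1$.

**(F2)** *Quadratic forms* ([12, Lemma 1], applied to the positive and negative parts of $W$). Let $Z$ be an $n\times d$ standard Gaussian matrix and let $W$ be symmetric. With probability at least $1-4e^{-t}$,
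$$|\operatorname{tr}W(Z'Z/n-I)|\le C\big(\|W\|_F\sqrt{t/n}+\|W\|\,t/n\big).$$

**(F3)** *Singular values* [13, Theorem II.13]. For such a $Z$ with $n\ge d$, we have $\mathbb E\|Z\|\le\sqrt n+\sqrt d$. With probability at least $1-2e^{-t}$, all its singular values are within $\sqrt d+\sqrt{2t}$ of $\sqrt n$.

**(F4)** *Anti-concentration* [14, Theorem 8]. There is an absolute $c_0>0$ such that every real polynomial $g$ of degree at most $4$ in a Gaussian vector satisfies $|g|\ge c_0|\mathbb Eg|$ with probability at least $0.9$.

**(F5)** *Concentration on convex sets* (the contraction theorem of [15] with Gaussian concentration). Let $\xi$ be a standard Gaussian vector conditioned on a convex set of positive measure. If $f$ is $L$-Lipschitz on that set, then $\log\mathbb Ee^{f(\xi)}\le\mathbb Ef(\xi)+L^2/2$.

**(F6)** *Weyl's inequality* [16, Chapter II]. For $p\ge1$, the eigenvalues $\zeta_l$ and singular values $s_l$ of a square matrix satisfy $\sum_l|\zeta_l|^p\le\sum_ls_l^p$.

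### 3.1 Change Magnitude

Let $b_1\ge\dots\ge b_d$ be the eigenvalues of $B$, and put $b=b_1$ and $\psi=\operatorname{tr}\Delta$. The magnitude of the change is

$$
\mathrm{sKL}=\mathrm{KL}(\phi_0,\phi_1)+\mathrm{KL}(\phi_1,\phi_0)=\frac12\sum_l\frac{(b_l-1)^2}{b_l}+\frac12\mathbf m'(I+B^{-1})\mathbf m.\tag{4}
$$

Since $\det B=1$, we have $b\ge1$. Using $x-1-\log x=\int_1^x(1-1/y)\,dy$ term by term,

$$
\psi=\sum_l(b_l-1-\log b_l)\ge\sum_l\frac{(b_l-1)^2}{2\max(1,b_l)}\ge\frac{\|\Delta\|_F^2}{2b}.\tag{5}
$$

Every change with $\mathrm{sKL}\ge\kappa$ satisfies

$$
|\mathbf m|^2\ge\kappa/4\qquad\text{or}\qquad\|\Delta\|_F^2\ge b^2\kappa/9.\tag{6}
$$

Indeed, if $|\mathbf m|^2$ and $\|\Delta\|_F^2$ were both below $\kappa/4$, then $b_d\ge1/2$ and (4) would be below $5\kappa/8$. If $\|\Delta\|_F\ge\sqrt\kappa/2$, then $\|\Delta\|_F/b\ge\|\Delta\|_F/(1+\|\Delta\|_F)\ge\sqrt\kappa/3$.

### 3.2 Change Detectability

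The signal-to-noise ratio of [1] refers to one statistic. We replace it with a quantity that refers to all of them.

**Definition 1.** The *critical window* $n^*(\Sigma_0,\kappa,\alpha)$ is the least $n$ for which some level-$\alpha$ test on $n$ samples has power at least $1/2$ against every change of magnitude at least $\kappa$.

We shall see that a window of length $n$ behaves as if the change had

$$
D=D_n=d+\sum_{i=1}^d\min(d,\,na_i^2)\tag{7}
$$

free parameters. Note that $d\le D\le2d^2$.

**Proposition 1.** *There is an absolute $\eta\in(0,1]$ with the following property. If $n^2\kappa^2\le\eta uD_n$, then every level-$\alpha$ test on $n$ samples has power below $1/2$ against some change of magnitude between $\kappa$ and $12\kappa$.*

*Proof.* It suffices to find a prior that has $\log M\le u/3$ and gives mass at least $0.9$ to such changes. By (F1), the average power is then at most $\alpha^{1/3}<0.45$.

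Let $K_0$ be a large absolute constant, and choose $\eta$ small in terms of $K_0$. If $D\le K_0d$, take $\Delta=0$ and $\mathbf m$ uniform on $\{\pm\sqrt{\kappa/d}\}^d$. These changes have magnitude $\kappa$, and
$$\log M=d\log\cosh(n\kappa/d)\le\frac{n^2\kappa^2}{2d}\le\frac{\eta K_0u}{2}\le\frac u3.$$
If $D>K_0d$, the required prior consists of rotations and is constructed in the Appendix. ∎

### 3.3 An Optimal Test

A rotation cannot alter many correlations without also shifting variances, because the eigenvalues must stay fixed. The next proposition makes this quantitative. It bounds the whole of $\Delta$ by one linear function of its diagonal and one weighted sum of squares.

For $\sigma>0$ put $s=\sqrt{1+\sigma^2}$ and, with $\mathrm i$ the imaginary unit,

$$
h_j=\frac{a_j}{1+\mathrm ia_j/\sigma},\qquad e_j=\frac{|h_j|}{\sigma}\le\min\Big(1,\frac{|a_j|}\sigma\Big),\qquad\omega_{jl}=e_j+e_l+s\,e_je_l,
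$$

$$
H=\sum_jh_j\Delta_{jj},\qquad q=\sum_{j,l}\omega_{jl}\Delta_{jl}^2 .
$$

**Proposition 2.** *If $\Delta$ satisfies (2) and $\|\Delta\|\le\sigma/8$, then*
$$|H|+q\ge\min\Big\{\frac{\|\Delta\|_F^2}{4b},\ \frac b{256}\Big\}.$$

*Proof.* We may assume $q<b/256$. Let $U$ be the diagonal matrix with entries
$$U_j=\frac{\lambda_j}{1+\mathrm ia_j/\sigma}=1+(1-\mathrm i/\sigma)h_j.$$
Cauchy–Schwarz gives $|U_j|\le s$. Also $|U_j-1|=se_j$, so

$$
|U_jU_l-1|\le s\,\omega_{jl}.\tag{8}
$$

Put $\Theta=(\mathrm i/\sigma)U^{1/2}\Delta U^{1/2}$, with any diagonal square root. By (8),
$$\|\Theta\|_F^2\le(\|\Delta\|_F^2+sq)/\sigma^2.$$

We claim that $\|\Theta\|\le1/4$. If $\sigma\le1$, this follows from $\|\Theta\|\le s\|\Delta\|/\sigma$. If $\sigma>1$, then $b\le2\sigma$ and $s\le2\sigma$, so $sq\le\sigma^2/64$. Up to diagonal unitary factors, $\sigma\Theta$ has entries $|U_jU_l|^{1/2}\Delta_{jl}$. By (8) and $(\sqrt x-1)^2\le|x-1|$, that matrix is within $\sqrt{sq}\le\sigma/8$ of $\Delta$ in Frobenius norm. The claim follows.

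Now let $\zeta=1+\mathrm i\sigma$ and $\Sigma(t)=\Lambda+t\Lambda^{1/2}\Delta\Lambda^{1/2}$ for $t\in[0,1]$. Since $\Lambda(\Lambda-\zeta I)^{-1}=(\mathrm i/\sigma)U$,
$$\det(\Sigma(t)-\zeta I)=\det(\Lambda-\zeta I)\,\det(I+t\Theta).$$
The eigenvalues of $\Sigma(t)-\zeta I$ lie in the open lower half-plane. The sum of their principal logarithms is therefore a continuous logarithm of the left side. It takes the same value at $t=0$ and $t=1$, because $\Sigma(1)=Q\Lambda Q'$. The power series $\operatorname{tr}\log(I+t\Theta)$ is a continuous logarithm of the last factor and vanishes at $t=0$. Hence $\operatorname{tr}\log(I+\Theta)=0$.

Since $|\operatorname{tr}\Theta^r|\le4^{2-r}\|\Theta\|_F^2$ for $r\ge3$, we obtain $|\operatorname{tr}\Theta-\frac12\operatorname{tr}\Theta^2|\le\frac14\|\Theta\|_F^2$. After multiplication by $\sigma$, this reads

$$
\Big|\psi+(1-\mathrm i/\sigma)H-\frac{\mathrm i}{2\sigma}\sum_{j,l}U_jU_l\Delta_{jl}^2\Big|\le\frac{\|\Delta\|_F^2+sq}{4\sigma}.
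$$

Let $w=\psi-\mathrm i\|\Delta\|_F^2/(2\sigma)$. By (8) and $|1-\mathrm i/\sigma|=s/\sigma$,
$$|w|\le\frac s\sigma(|H|+q)+\frac{\|\Delta\|_F^2}{4\sigma}\le\frac s\sigma(|H|+q)+\frac{|w|}2 .$$
On the other hand, (5) and $b\ge1$ give $|w|\ge(s/\sigma)\|\Delta\|_F^2/(2b)$. Therefore $|H|+q\ge\|\Delta\|_F^2/(4b)$. ∎

It is thus enough to monitor four quantities: $|\mathbf m|$, $\|\Delta\|$, $H$ and $q$. Our estimator of $q$ is a weighted, split-sample version of the quadratic statistics in [17,6].

**Proposition 3.** *There is an absolute $K\ge3$ with the following property. If $n^2\kappa^2\ge KuD_n$, then some level-$\alpha$ test on $4n$ samples has power at least $0.8$ against every change of magnitude at least $\kappa$.*

*Proof.* Let $\rho=\sqrt{uD}/n$. The hypothesis and (3) give $\rho\le\kappa/\sqrt K$, $D\le n^2$ and $2\le u\le n$. Take $\sigma=L\sqrt{d/n}$, where the absolute constant $L\ge1$ is fixed below.

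*The test.* Let $\bar{\mathbf z}$ be the average of the first $n$ whitened samples. The $2n$ differences $(\mathbf z(2t)-\mathbf z(2t-1))/\sqrt2$ are independent $\mathcal N(0,B)$ vectors. Arrange them as the rows of two $n\times d$ matrices $Z_1,Z_2$. Put $S_r=Z_r'Z_r/n-I$ and $W_{jl}=\omega_{jl}(S_1)_{jl}$. The test rejects if the modulus of any statistic below exceeds its threshold.

| Statistic | Threshold |
|---|---|
| $\mathcal T_1=n\lvert\bar{\mathbf z}\rvert^2-d$ | $C_0\sqrt{ud}$ |
| $\mathcal T_2=\lVert Z_1'Z_1-nI\rVert$ if $n>d$, and $\lVert Z_1Z_1'-dI\rVert$ otherwise | $C_0\sqrt{nd}$ |
| $\mathcal T_3=\sum_jh_j(S_1)_{jj}$ | $C_0\lvert h\rvert\sqrt{u/n}$ |
| $\mathcal T_4=\operatorname{tr}(WS_2)$ | $C_0\lVert W\rVert_F\sqrt{u/n}$ |

*Level.* Apply (F2) and (F3) with $t=u+\log16\le2u\le6\min(n,d)$. For $\mathcal T_3$ treat the real and imaginary parts separately, and for $\mathcal T_4$ condition on $Z_1$. The five failure probabilities sum to at most $18e^{-t}$. Enlarging $t$ to $2u$ makes this at most $18\alpha^2\le\alpha$. So the level is at most $\alpha$ for an absolute $C_0$ that does not depend on $L$ or $K$.

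*Size of the weights.* We have $|e|^2\le D/d$, so $|h|^2\le L^2D/n$ and $\|\omega\|_F\le2\sqrt D+sD/d$. Moreover $s\le1+L\sqrt{d/n}$ and $D\le\min(n^2,2d^2)\le\sqrt2\,nd$. Together with $u\le\min(n,3d)$, these give

$$
|h|\sqrt{u/n}\le L\rho,\qquad\|\omega\|_F\le5L\sqrt D,\qquad su/n\le3L\rho.\tag{9}
$$

*Power.* First suppose $|\mathbf m|^2\ge\kappa/4$. Then $\mathbb E\mathcal T_1=n|\mathbf m|^2+\psi\ge\sqrt{Kud}/4$. By (F4), the power is at least $0.9$ when $K$ is large.

Next suppose $\|\Delta\|>\sigma/8$. We show that $\mathcal T_2\ge|g|$ for a quadratic Gaussian polynomial $g$ with $|\mathbb Eg|\ge(n-1)\|\Delta\|$.

- If $n>d$, take $g=|Z_1\mathbf y|^2-n$, where $\mathbf y$ is a unit eigenvector of $\Delta$ whose eigenvalue has the largest modulus.
- If $n\le d$, write $Z_1Z_1'=\sum_lb_l\mathbf g_l\mathbf g_l'$ with independent $\mathbf g_l\sim\mathcal N(0,I_n)$. Let $\mathbf y=\mathbf g_1/|\mathbf g_1|$ and
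$$g=\mathbf y'Z_1Z_1'\mathbf y-d=b|\mathbf g_1|^2+\sum_{l\ge2}b_l(\mathbf y'\mathbf g_l)^2-d.$$
For $l\ge2$, the $\mathbf y'\mathbf g_l$ are independent standard Gaussians, independent of $\mathbf g_1$. Thus $\mathbb Eg=(n-1)b+\psi\ge(n-1)\|\Delta\|$.

In both cases $|\mathbb Eg|\ge L\sqrt{nd}/16$. Fix $L>16C_0/c_0$. By (F4), the power is at least $0.9$.

In the remaining case, (6) and Proposition 2 give $|H|+q\ge b\kappa/256$. If $|H|\ge b\kappa/512$, then $|\mathbb E\mathcal T_3|=|H|\ge\sqrt K\rho/512$. By (9) and (F4), the power is at least $0.9$ for large $K$.

Otherwise $q\ge b\kappa/512$, so $\rho\le b\rho\le512q/\sqrt K$. Since $\mathbb E\mathcal T_4=q$, (F4) gives $|\mathcal T_4|\ge c_0q$ with probability at least $0.9$. Each entry of $S_1$ has variance at most $2b^2/n$, and $\omega_{jl}\le3s$. By (9),

$$
\frac un\,\mathbb E\|W\|_F^2\le\frac un\Big(3sq+\frac{2b^2\|\omega\|_F^2}n\Big)\le9L\rho q+50L^2b^2\rho^2\le\frac{CL^2}{\sqrt K}\,q^2.
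$$

For large $K$, Markov's inequality puts the threshold of $\mathcal T_4$ below $c_0q$ with probability at least $0.9$. The power is then at least $0.8$. ∎

### 3.4 Detectability Loss

We can now determine the loss that no detector avoids.

**Theorem 1.** *For every $d$, every positive definite $\Sigma_0$, and all $\kappa,\alpha$ as in (3),*
$$n^*(\Sigma_0,\kappa,\alpha)\asymp N(\kappa,u),$$
*where $N$ is given by (1).*

*Proof.* Let $A_k=\sum_{i>k}a_i^2$, so that $D_n=\min_k\{(k+1)d+nA_k\}$.

Suppose $n\le\eta N/2$. For each $k$, one of the two terms in (1) is at least $n/\eta$. In either case $n^2\kappa^2\le\eta u\{(k+1)d+nA_k\}$. Proposition 1 applies, and so $n^*>\eta N/2$.

Now let $n=\lceil2KN\rceil$, and let $k$ attain the minimum in (1). Then $n^2\kappa^2\ge2Ku(k+1)d$ and $n^2\kappa^2\ge2KunA_k$. Averaging gives $n^2\kappa^2\ge KuD_n$. Since $N\ge1$, Proposition 3 gives $n^*\le4(2K+1)N$. ∎

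The dependence on $u$ carries over to sequential monitoring. For the lower bound we use the reduction of Lai [18].

**Corollary 1.** *Let $\kappa\le1$ and $(5d/\kappa)^4\le\gamma\le e^{3d}$. Among detectors with average run length at least $\gamma$, the optimal delay at magnitude $\kappa$ is of order $N(\kappa,\log\gamma)$, up to absolute constants.*

*Proof.* Apply an optimal test of level $1/\gamma$ to consecutive disjoint windows of length $n^*$. The average run length is at least $\gamma$ and the delay is at most $3n^*$.

Conversely, let $\alpha=\gamma^{-1/2}$ and $n=\lfloor\eta N(\kappa,u)/2\rfloor$. We show that the delay is at least $(n+1)/2$, which is at least $\eta N(\kappa,\log\gamma)/8$. We may assume $n\ge1$. Taking $k=d$ in (1) gives $n\le2\sqrt u\,d/\kappa\le\sqrt\gamma$.

When no change occurs, some $\tau\in\{1,n+1,2n+1,\dots\}$ satisfies
$$\mathbb P(\hat\tau<\tau+n\mid\hat\tau\ge\tau)\le n/\gamma\le\alpha,$$
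for otherwise $\mathbb E\hat\tau<n\sum_{j\ge0}(1-n/\gamma)^j=\gamma$. The event $\hat\tau\ge\tau$ depends only on data before $\tau$. Conditionally on it, the event $\hat\tau<\tau+n$ is a randomized level-$\alpha$ test on the next $n$ samples. By the proof of Theorem 1, this test misses some change with probability above $1/2$. ∎

### 3.5 Discussion

The experiments in [1] use $\kappa=1$ and $\alpha=0.05$. For these values Theorem 1 gives the following orders.

| Eigenvalues of $\Sigma_0$ | Order of $n^*$ |
|---|---|
| all equal | $\sqrt d$ |
| $r<d/2$ equal to $1+a$, the others to $1$ | $\sqrt d+\min(ra^2,\sqrt{rd})$ |
| equally spaced in $[1-\varepsilon,1+\varepsilon]$, with $\varepsilon\le1/2$ | $\sqrt d+\varepsilon^2d$ |
| $i^{-p}$ for $i=1,\dots,d$, with $p>0$ fixed | $d$ |

When a fixed fraction of the eigenvalues differ from the median by a fixed factor, every detector needs order $d$ samples. The log-likelihood achieves this order (Section 4), so on such data it can be improved by a constant factor at most. On nearly flat spectra, and in factor models with a bounded number of factors, its window average can be beaten by a factor of order $\sqrt d$.

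Counting parameters does not predict these rates. In the third row the rotated covariances form a manifold of dimension $d(d-1)/2$ for every $\varepsilon>0$, which suggests $d$ samples. Yet at $\varepsilon=d^{-1/4}$ only order $\sqrt d$ are needed, although rotations of magnitude $1$ still exist for large $d$. The reason is that a rotation about the mean preserves the law of $|\mathbf x|$. The statistic
$$\mathcal L(\mathbf x)+\tfrac12|\mathbf x|^2=\text{const}+\tfrac12\sum_ia_iz_i^2$$
therefore shifts by as much as $\mathcal L$, while its stationary variance is $\frac12\sum_ia_i^2$ in place of $d/2$. The statistic $\mathcal T_3$ is this correction with the outlying $a_i$ damped, and $\mathcal T_4$ watches the correlations that involve those outliers. The index $k$ in (1) counts the outliers.

## 4 Changes of Large Magnitude

The bound $2\kappa^2/d$ of [1] stops decaying once $\kappa$ is of order $\sqrt d$. We show that the loss itself can persist until $\log\kappa$ is of that order.

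**Theorem 2.** *For every $d$ and every $\kappa\ge1$,*
$$\sup_{\Sigma_0}\,n^*(\Sigma_0,\kappa,0.05)\asymp1+\frac d{\log^2(1+\kappa)}.$$
*A test on the average of $\mathcal L$ attains the upper bound for every $\Sigma_0$.*

*Proof. Upper bound.* Let $\delta=\psi+|\mathbf m|^2$. Each summand $b_l-1-\log b_l$ in (5) is at most $\delta$, so $1/b_l\le e^{1+\delta}$. Comparing (4) with (5) term by term gives
$$\mathrm{sKL}\le\delta e^{1+\delta}\le e^{4\delta}-1.$$
Hence $\delta\ge\frac14\log(1+\kappa)$. The statistic $g=\sum_{t\le n}(|\mathbf z(t)|^2-d)$ is an affine function of the average of $\mathcal L$. Before the change it has mean $0$ and variance $2nd$, so rejecting when $|g|>\sqrt{40nd}$ has level $0.05$. After the change its mean is $n\delta$. By (F4), any $n>40d/(c_0\delta)^2$ suffices.

*Lower bound.* Let $r$ be the least integer with $(3/2)^{r-1}\ge2\kappa+2$, so that $r\le C\log(1+\kappa)$. We prove that $n^*>n:=\lfloor d/(8r^2)\rfloor$ for some $\Sigma_0$, and we may assume $n\ge1$. We first construct covariances that are hard to detect, and then approximate them by rotations.

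*Step 1: the covariances.* Let $\mathbf w\in\mathbb R^r$ have $w_l^2=\frac13(\frac23)^{l-1}$, and put
$$B_0=I+\Delta_0=\tfrac32(I-\mathbf w\mathbf w').$$
Its eigenvalues are $3/2$ and $(2/3)^{r-1}$, so $\|\Delta_0\|<1$. Its leading minor of order $l$ is $(\frac32)^l(1-\sum_{j\le l}w_j^2)=1$. Hence $B_0=T_0T_0'$ with $T_0$ lower triangular and of unit diagonal.

Take $r$ consecutive blocks of $p=\lfloor d/r\rfloor\ge8nr$ coordinates. Let the $l$-th column of the $d\times r$ matrix $O$ be a uniform unit vector supported on block $l$, independently for each $l$. (Uniform spike directions are also the basis of [7].) Put
$$T=I+O(T_0-I)O',\qquad B=TT'=I+O\Delta_0O'.$$
Then $T$ is lower triangular with unit diagonal. The spectrum of $B$ does not depend on $O$. By (4) and the choice of $r$, its smallest eigenvalue forces $\mathrm{sKL}>\kappa$.

*Step 2: the second moment.* We have $O'\tilde O=\operatorname{diag}(\rho_1,\dots,\rho_r)$, where the $\rho_l$ are independent with density proportional to $(1-\rho^2)^{(p-3)/2}$ on $[-1,1]$. Let $\zeta_l$ be the eigenvalues of $\Delta_0O'\tilde O$. By (F6) and $\|\Delta_0\|<1$, we have $\sum_l|\zeta_l|^{2j}\le\sum_l\rho_l^{2j}$ for all $j\ge1$. Summing the logarithmic series,
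$$\det(I-\Delta\tilde\Delta)=\prod_l|1-\zeta_l^2|\ge\prod_l(1-|\zeta_l|^2)\ge\prod_l(1-\rho_l^2).$$

For $0<y\le x$, Bernoulli's inequality gives $(1-\rho^2)^{y/2}\le(1-y\rho^2/x)^{x/2}$. A change of variables then yields
$$\int_{-1}^1(1-\rho^2)^{y/2}d\rho\le\sqrt{x/y}\int_{-1}^1(1-\rho^2)^{x/2}d\rho.$$
Taking $x=p-3\ge4nr$ and $y=x-n$, we obtain $M\le(1-\frac1{4r})^{-r/2}\le\sqrt{4/3}$. By (F1), every test of level $0.05$ has average power below $1/4$.

*Step 3: approximation by rotations.* Let $G=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$ and $\Sigma_0=G^2$. All limits below are as $\varepsilon\to0$ and are uniform in $O$.

The matrix $GTG^{-1}$ has entries $\varepsilon^{i-j}T_{ij}$, so it tends to $I$. Write $GTG^{-1}=QR$ with $Q$ orthogonal and $R$ upper triangular with positive diagonal. By continuity of this factorization, $R\to I$. The matrix $G^{-1}R^{-1}G$ has entries $\varepsilon^{j-i}(R^{-1})_{ij}$ for $j\ge i$, so it also tends to $I$. Therefore
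$$G^{-1}QG=T\,G^{-1}R^{-1}G\to T,$$
and the whitened covariance (2) of the rotation $Q$ tends to $TT'$.

For small $\varepsilon$, all these rotations have magnitude above $\kappa$, and their $n$-sample laws are within total variation $1/4$ of those in Step 2. Every test of level $0.05$ thus has average power below $1/2$ against them. ∎

Poor conditioning is essential in this example. If $\Sigma_0$ has condition number $\chi$, then $1/b_l\le\chi$, and the first part of the proof gives $\mathrm{sKL}\le\chi\delta$. In that case $C(1+\chi^2d/\kappa^2)$ samples suffice.

## 5 Conclusions

For Gaussian datastreams under roto-translations, the unavoidable detectability loss is the function (1) of the covariance spectrum. At unit magnitude and fixed level, log-likelihood monitoring is optimal up to constants on widely spread spectra, and no detector gains more than a factor of order $\sqrt d$ over it on any spectrum. In the worst case, a large magnitude shortens the critical window only by the square of its logarithm.

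We have not optimized the constants, and our upper bounds assume that $\phi_0$ is known. It remains open to treat levels below $e^{-3d}$, to find a formula for each spectrum when $\kappa$ is large, and to determine how large a training set is needed to attain (1).

## Appendix: Generating Rotations That No Test Detects

We complete the proof of Proposition 1. Assume that $n^2\kappa^2\le\eta uD$ and $D>K_0d$.

**The rotations.** Put $p_i=\min(d,na_i^2)$. Since $\sum_ip_i\ge D/2$, one of the sets $\{i:a_i>0\}$ and $\{i:a_i<0\}$, call it $\mathcal I$, has $P:=\sum_{i\in\mathcal I}p_i\ge D/4$. Its complement $\mathcal J$ has size $\ell\ge d/2\ge|\mathcal I|$, because $1$ is a median. For $i\in\mathcal I$ define

$$
\theta_i=\frac{\kappa p_i}P,\qquad\beta=\frac{\kappa d}P\le\frac{4\kappa}{K_0},\qquad\nu=\frac{n\kappa}P\le4\sqrt{3\eta}.
$$

Then $\sum_i\theta_i=\kappa$ and $\theta_i\le\min(\beta,\nu a_i^2)$. We take $K_0\ge3200$ large enough, and $\eta$ small enough, that $200(\sqrt\beta+\sqrt\nu)\le1/20$.

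Let $\xi$ be a standard Gaussian matrix indexed by $\mathcal I\times\mathcal J$. Listing the coordinates in $\mathcal I$ first, set

$$
V_{ij}=\sqrt{\theta_i/\ell}\;\xi_{ij},\qquad X_{ij}=\frac{\lambda_j}{\lambda_j-\lambda_i}V_{ij},\qquad Y=V-X,\qquad F=\begin{pmatrix}0&X\\Y'&0\end{pmatrix}.
$$

Since $1$ lies between $\lambda_i$ and $\lambda_j$, we have $\lambda_j/|\lambda_j-\lambda_i|\le1/|a_i|$. Therefore

$$
X_{ij}=c_{ij}\xi_{ij}\quad\text{with deterministic }c_{ij}^2\le\nu/\ell.\tag{10}
$$

The matrix $\Omega=\Lambda^{1/2}F\Lambda^{-1/2}$ is skew-symmetric, since $\Omega_{ij}=V_{ij}\sqrt{\lambda_i\lambda_j}/(\lambda_j-\lambda_i)=-\Omega_{ji}$. Its Cayley transform $Q=(I-\Omega)^{-1}(I+\Omega)$ is a rotation. We use this $Q$ in (2), with $\mathbf m=0$. Writing $R=(I-F)^{-1}$, we have $B=R(I+F)(I+F')R'$. Subtracting $I=R(I-F)(I-F')R'$ gives the exact formula

$$
\Delta=2R(F+F')R',\qquad F+F'=\begin{pmatrix}0&V\\V'&0\end{pmatrix}.\tag{11}
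$$

**The prior.** We condition $\xi$ on the convex set
$$\mathcal K=\{\|X\|\le200\sqrt\nu,\ \ \|V\|\le200\sqrt\beta,\ \ \|V\|_F^2\le2\kappa\}.$$
By Jensen's inequality, raising the variances of independent centred Gaussian entries cannot lower an expected norm. So (F3) gives $\mathbb E\|X\|\le2\sqrt\nu$ and $\mathbb E\|V\|\le2\sqrt\beta$ before conditioning. Also $\|V\|_F^2$ has mean $\kappa$ and variance at most $2\beta\kappa\le8\kappa^2/K_0$. It therefore lies in $[\kappa/2,2\kappa]$ with probability at least $0.99$.

It follows that $\mathcal K$ has Gaussian probability at least $0.97$. In particular, the prior expectation of a nonnegative function of $(\xi,\tilde\xi)$ is at most twice its Gaussian expectation.

On $\mathcal K$ we have $\|F\|\le1/20$, so the singular values of $R$ lie in $[20/21,20/19]$. By (11) and (4),
$$\|\Delta\|\le1/8,\qquad\|\Delta\|_F^2\le C\kappa,\qquad2\|V\|_F^2\le\mathrm{sKL}\le6\|V\|_F^2 .$$
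Hence the magnitude lies in $[\kappa,12\kappa]$ with prior probability at least $0.9$.

It remains to bound $M=\mathbb Ee^{nf}$, where $f=-\frac12\log\det(I-\Delta\tilde\Delta)$. By (F5), we need only the mean and the Lipschitz constant of $f$ on $\mathcal K\times\mathcal K$.

**The mean.** Let $\zeta_l$ be the eigenvalues of $\Delta\tilde\Delta$. Since $-\log|1-\zeta|\le\operatorname{Re}\zeta+|\zeta|^2$ for $|\zeta|\le1/2$,

$$
2\,\mathbb Ef\le\|\mathbb E\Delta\|_F^2+\mathbb E\sum_l|\zeta_l|^2.\tag{12}
$$

We show that both terms are at most $C\epsilon$, where $\epsilon=\nu\kappa+\kappa^2/\ell$. Put
$$\Xi=\|V\tilde V'\|_F^2+\|X\tilde V'\|_F^2+\|\tilde XV'\|_F^2+\|XV'\|_F^2+\|\tilde X\tilde V'\|_F^2.$$
Under the Gaussian law, $\mathbb E\|V\tilde V'\|_F^2=\kappa^2/\ell$, and (10) gives $\mathbb E\|X\tilde V'\|_F^2\le\nu\kappa$. The off-diagonal entries of $XV'$ likewise contribute at most $\nu\kappa$. Its $i$-th diagonal entry has modulus at most $\sqrt{\nu\theta_i}\,\ell^{-1}\sum_j\xi_{ij}^2$, and so has second moment at most $3\nu\theta_i$. Thus $\mathbb E\,\Xi\le C\epsilon$, also under the prior.

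Define the $d\times|\mathcal I|$ matrices
$$\Pi=\begin{pmatrix}I\\0\end{pmatrix},\qquad\Phi=\begin{pmatrix}0\\V'\end{pmatrix},\qquad\Gamma=R\Pi,\qquad\Psi=R\Phi,$$
and let $\Gamma_1$ be the upper block of $\Gamma$. All of these have operator norm at most $2$. From (11) and $R=I+FR=I+RF$ we get

$$
\Delta=2(\Gamma\Psi'+\Psi\Gamma'),\qquad\Gamma=\begin{pmatrix}\Gamma_1\\Y'\Gamma_1\end{pmatrix},\qquad\Psi=\Phi+\Gamma XV'.\tag{13}
$$

Consider the second term of (12). By (13),
$$\Gamma'\tilde\Psi=\Gamma_1'Y\tilde V'+\Gamma'\tilde\Gamma\tilde X\tilde V',\qquad\Psi'\tilde\Psi=V\tilde V'+\Phi'\tilde\Gamma\tilde X\tilde V'+(XV')'\Gamma'\tilde\Psi .$$
These two matrices, and by symmetry $\Psi'\tilde\Gamma$, have squared Frobenius norm at most $C\Xi$. The nonzero eigenvalues of $\Delta\tilde\Delta/4$ are those of

$$
\begin{pmatrix}\Psi'\tilde\Gamma&\Psi'\tilde\Psi\\\Gamma'\tilde\Gamma&\Gamma'\tilde\Psi\end{pmatrix}
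\begin{pmatrix}\tilde\Psi'\Gamma&\tilde\Psi'\Psi\\\tilde\Gamma'\Gamma&\tilde\Gamma'\Psi\end{pmatrix}.
$$

The two lower-left blocks never multiply each other. Every term of the product therefore has one factor of Frobenius norm at most $C\sqrt\Xi$ and one of bounded operator norm. By (F6), $\sum_l|\zeta_l|^2\le C\Xi$.

For the first term of (12), use (13) to write
$$\tfrac12\Delta=\Gamma\Phi'+\Phi\Gamma'+\Gamma(VX'+XV')\Gamma'.$$
The last summand has squared Frobenius norm at most $C\Xi$. The columns of $\Gamma\Phi'$ indexed by $\mathcal I$ vanish. For $j\in\mathcal J$, changing the sign of column $j$ of $\xi$ preserves the prior and conjugates $\Gamma\Phi'$ by the reflection of coordinate $j$. Hence $\mathbb E\,\Gamma\Phi'$ is diagonal. Its $j$-th diagonal entry is $\mathbb E\,Y_j'\Gamma_1V_j$, where $Y_j$ and $V_j$ denote columns. By Cauchy–Schwarz and (10),

$$
\|\mathbb E\,\Gamma\Phi'\|_F^2\le4\sum_{j\in\mathcal J}\mathbb E|Y_j|^2\,\mathbb E|V_j|^2\le C\ell\Big(\nu+\frac\kappa\ell\Big)\frac\kappa\ell=C\epsilon .
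$$

This proves $\mathbb Ef\le C\epsilon$.

**The Lipschitz constant.** Let a dot denote differentiation in $\xi$ along a direction of unit Frobenius norm. Then
$$\|\dot F+\dot F'\|_F\le\sqrt{2\beta/\ell},\qquad\|\dot F\|_F\le C/\sqrt\ell,\qquad\dot R=R\dot FR.$$
Since $\|F+F'\|\le200\sqrt\beta$ on $\mathcal K$, (11) gives $\|\dot\Delta\|_F\le C\sqrt{\beta/\ell}$. Therefore

$$
|\dot f|=\tfrac12\big|\operatorname{tr}\big((I-\Delta\tilde\Delta)^{-1}\dot\Delta\tilde\Delta\big)\big|\le C\sqrt{\beta\kappa/\ell}\le C\kappa/\sqrt P .
$$

The same holds in $\tilde\xi$. By convexity, $f$ is $C\kappa/\sqrt P$-Lipschitz on $\mathcal K\times\mathcal K$.

**The second moment.** By (F5) and $n\nu\kappa=n^2\kappa^2/P$,
$$\log M\le C\Big(\frac{n^2\kappa^2}P+\frac{n\kappa^2}\ell\Big).$$
The first ratio is at most $4\eta u$. Since $\kappa\le1$ and $D\le2d^2$, the second is at most $2n\kappa/d\le2\sqrt{2\eta u}$. Hence $\log M\le C\sqrt\eta\,u\le u/3$ for a small enough absolute $\eta$. ∎
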